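\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\p}{\mathrm{p}}
\newcommand{\h}{\mathrm{h}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}

\title{Joint Communication and Channel Discrimination\\ Against a Spoofer that Predicts the Codeword}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A transmitter sends a coded message to a receiver, while a co-located sensor uses the echo to decide between two channels. We let one of these channels be steered by a spoofer, which knows the codebook, overhears the transmission with a delay of one symbol, and tries to forge the echo. The redundancy that lets the receiver decode also lets the spoofer predict. We study this conflict for memoryless channels with finite alphabets, strictly positive sensing transition probabilities, randomized encoders and an input cost constraint. When the spoofer overhears without noise, we give a single-letter characterization of all achievable rates and positive pairs of error exponents, with the errors either maximized or averaged over messages. For maximized errors, the same region holds against every spoofer whose channel is less noisy than the receiver's. For an arbitrary overhearing channel, we characterize the trade-off between the rate and the exponent of rejecting a genuine echo, when forgeries may be accepted with a fixed probability. Maximized and averaged errors give the same region without a spoofer, but can give different regions with one.
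\end{abstract}

\section{Introduction}
Consider a transmitter that encodes a message $W$ into a sequence $X^n$. A receiver observes $Y^n$ and decodes $W$. A sensor, which knows everything that the transmitter knows, observes an echo $Z^n$ and decides whether it came through a channel $P_0$ or a channel $P_1$. This is the model of joint communication and channel discrimination of Wu and Joudeh \cite{WJ}. They found the optimal trade-off between the rate and the two discrimination error exponents, and in their solution a codeword affects sensing only through its type.

We ask what becomes of this trade-off when the echo under $P_0$ is a forgery. A spoofer overhears $X^n$ through a channel with output $V^n$. At time $i$, it uses $V^{i-1}$ to choose an action $A_i$ that steers the echo $Z_i$. The delay models, for instance, a device that fakes a target closer to the sensor than itself, and so must answer each symbol before hearing it.

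A system that only senses can defend itself by sending independent random symbols. A system that also communicates over a noisy channel must send redundant symbols. In a systematic code, for example, a spoofer that has heard the information bits knows all the parity bits in advance. Codes of the same type can therefore have very different sensing performance. The question is how unpredictable a signal can be while it remains decodable, and which exponents this buys.

\subsection{Related work}
Rate-exponent trade-offs for sensing a fixed state were introduced in \cite{JW,Chang22,WJ} and developed in \cite{Chang23,AWS,SeoLim}. The sensing channels in these works are not controlled by an adversary. Work on secure sensing and communication, such as \cite{Gunlu,GuoBloch}, treats an eavesdropper that tries to learn the message or the state, and does not act on the sensor.

Testing against an adaptive adversary was studied by Brand\~ao, Harrow, Lee and Peres \cite{BHLP}. Closest to our sensing problem is the work of Modak et al.\ \cite{Modak} on Chernoff--Stein exponents for adversarial channels, including the case where the transmitter and the detector share randomness. A quantum version appears in \cite{FangCao}. In these works the probing signal does not have to deliver a message to a separate receiver. Random challenges are the basis of distance bounding \cite{BC} and of physical challenge-response authentication \cite{PyCRA}. Curran and O'Driscoll \cite{CO} pointed out, for satellite navigation, that channel coding helps a spoofer to predict symbols.

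Adversaries that predict a signal from its past appear in repeated games \cite{GT} and in the secrecy systems with causal disclosure of Schieler and Cuff \cite{SC}. We take from these works the idea of representing the adversary's knowledge by an auxiliary variable and hiding the rest by soft covering. Our information constraint is similar in spirit to that of \cite{GHN}, and our rate bound uses the sum identity of Csisz\'ar and K\"orner \cite{CK}. To our knowledge, the rate-exponent region against a predicting spoofer has not been studied.

\subsection{Contribution and comparison}
Wu and Joudeh maximize the discrimination errors over messages, and contrast this with the average used in \cite{Chang22}. Without a spoofer, the choice does not affect the region. With a spoofer it does, because maximizing over messages amounts to telling the spoofer the message. We treat both criteria together by splitting the message into a \emph{public} part, over which errors are maximized, and a \emph{hidden} part, over which they are averaged.

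Theorem \ref{thm:main} gives the exact region of the two rates and two positive exponents when the spoofer overhears without noise. If the whole message is public, it also covers every spoofer that is less noisy than the receiver, including one with the receiver's own channel. For positive exponents, \cite[Theorem 1]{WJ} is the case of a spoofer with a single action. Theorem \ref{thm:NP} gives the exact Neyman--Pearson region for \emph{every} overhearing channel. It extends \cite[Theorem 3]{WJ}, and at zero rate it gives a max-min divergence of the form found in \cite{Modak}. Theorem \ref{thm:rev} treats the opposite Neyman--Pearson criterion under the assumptions of Theorem \ref{thm:main}. We do not determine the two-exponent region for other spoofers; see Section \ref{sec:end}.

The main difficulty is in the converse. As in \cite{WJ}, the exponent constraint is not convex, so we cannot average over the code. The remedy in \cite{WJ} is to pass to a constant-composition subcode. Here the exponents depend on the spoofer's posterior distributions, and passing to a subcode changes these posteriors. We break this circle with the minimax theorem, in the manner of the hard-core lemma of complexity theory \cite{Imp}, and then use a change of measure as in \cite{TW}.

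\subsection{Notation}
Logarithms are natural, and $\cP(\cX)$ is the set of distributions on $\cX$. We write $D(\cdot\|\cdot|P)$ for the conditional divergence under the input law $P$, and $Y_{>i}$ for $(Y_{i+1},\dots,Y_n)$. The binary entropy function is $h$, and $a*b=a(1-b)+b(1-a)$. The positive and negative parts of $u$ are $u^+$ and $u^-$. By the \emph{minimax theorem} we mean that $\min\max=\max\min$ for a continuous convex-concave function on a product of compact convex subsets of Euclidean spaces \cite{Sion}.

\section{Problem Setting}
All alphabets are finite. The receiver's channel is $P_{Y|X}$ and the overhearing channel is $P_{V|X}$. Under $\theta=1$ the echo is genuine and has law $P_1(z|x)$. Under $\theta=0$ it is forged and has law $P_0(z|x,a)$, where $a\in\cA$ is the spoofer's action. Given $(X_i,A_i)$, the outputs $Y_i,V_i,Z_i$ are independent of each other and of the past. As in \cite{WJ}, all entries of $P_0$ and $P_1$ are positive. We fix $L>0$ such that
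\begin{equation}
\left|\log\frac{P_1(z|x)}{P_0(z|x,a)}\right|\le L\qquad\text{for all }x,a,z.
\end{equation}
Every transmitted sequence must satisfy $\frac1n\sum_{i=1}^n b(x_i)\le B$, for a given cost function $b\ge0$.

\subsection{Codes and error probabilities}
The message $W=(W_\p,W_\h)$ is uniform on $\{1,\dots,M_\p\}\times\{1,\dots,M_\h\}$. A code of length $n$ has three parts.
\begin{itemize}
\item The encoder draws a finite-valued private variable $\Omega$, whose law may depend on $W$, and sends $X^n=f_n(W,\Omega)$.
\item The decoder outputs $\hat W=\varphi_n(Y^n)$. It shares no key with the encoder.
\item The sensor outputs $\hat\theta=\psi_n(Z^n,W,\Omega)$.
\end{itemize}
A spoofer chooses $A_i$ as a function of $V^{i-1}$ and of its own independent randomness. The error probabilities are
\begin{align}
p_{\mathrm e,n}&=\max_w\Prb[\hat W\ne w\mid W=w],\\
\varepsilon_{0,n}&=\max_{w_\p}\ \sup_{\text{spoofers}}\Prb[\hat\theta=1\mid\theta=0,W_\p=w_\p],\\
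\varepsilon_{1,n}&=\max_{w_\p}\Prb[\hat\theta=0\mid\theta=1,W_\p=w_\p].
\end{align}
Thus $\varepsilon_{0,n}$ is the probability of accepting a forgery, and the spoofer may depend on the code and on $w_\p$. The case $M_\h=1$ is the worst-case criterion of \cite{WJ}, and the case $M_\p=1$ is the average criterion.

\subsection{Rate-exponent region}
\begin{definition}\label{def:ach}
A non-negative tuple $(R_\p,R_\h,E_0,E_1)$ is achievable if, for each $\epsilon>0$ and all large $n$, some code satisfies
\[
p_{\mathrm e,n}\le\epsilon,\qquad M_\p\ge e^{n(R_\p-\epsilon)},\qquad M_\h\ge e^{n(R_\h-\epsilon)},\qquad
\varepsilon_{\theta,n}\le e^{-n(E_\theta-\epsilon)}\quad(\theta=0,1).
\]
\end{definition}
If one exponent is zero, a constant decision meets both sensing requirements. We therefore take $E_0,E_1>0$, and treat fixed error levels in Section \ref{sec:NP}.

\section{Main Result}
For a mixed action $\pi\in\cP(\cA)$, let $P_0^\pi(z|x)=\sum_a\pi(a)P_0(z|x,a)$. For $s\in[0,1]$ and $P\in\cP(\cX)$, define
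\begin{equation}\label{eq:cs}
\mu_{x,\pi}(s)=\log\sum_zP_0^\pi(z|x)^{1-s}P_1(z|x)^s,\qquad
c_s(P)=-\max_{\pi\in\cP(\cA)}\sum_xP(x)\mu_{x,\pi}(s).
\end{equation}
The quantity $c_s(P)$ measures the sensing value of a symbol that the spoofer believes to have law $P$. It is concave in $P$, jointly continuous in $(s,P)$, and zero at $s=0$ and $s=1$.

\begin{definition}\label{def:adm}
A Markov chain $T-U-X-(Y,V)$ of finite-valued variables, with the given channels from $X$ to $Y$ and $V$, is \emph{admissible} for $(R_\p,R_\h)$ if $\E[b(X)]\le B$ and
\begin{align}
R_\p+R_\h&\le I(U;Y),\label{eq:R1}\\
R_\p&\le I(U;Y)-I(U;V|T).\label{eq:R2}
\end{align}
\end{definition}
We write $\E[c_s(P_{X|T})]$ for $\sum_tP_T(t)c_s(P_{X|T=t})$. Recall that $P_{V|X}$ is \emph{less noisy} than $P_{Y|X}$ if $I(U;V)\ge I(U;Y)$ for every chain $U-X-(Y,V)$.

\begin{theorem}\label{thm:main}
Let $R_\p,R_\h\ge0$ and $E_0,E_1>0$. Suppose that either
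\begin{itemize}
\item[(a)] $V=X$, or
\item[(b)] $R_\h=0$ and $P_{V|X}$ is less noisy than $P_{Y|X}$.
\end{itemize}
Then $(R_\p,R_\h,E_0,E_1)$ is achievable if and only if
\begin{equation}\label{eq:E}
(1-s)E_0+sE_1\le\E[c_s(P_{X|T})]
\end{equation}
for some $s\in(0,1)$ and some chain that is admissible for $(R_\p,R_\h)$. It suffices to take $|\mathcal T|\le|\cX|+3$ and $|\mathcal U|\le(|\cX|+3)(|\cX|+2)$. In case (b) one may take $U=T$, so that the rate conditions become $R_\p\le I(T;Y)$.

The ``only if'' part holds for every $P_{V|X}$ and every $R_\h$, even if $p_{\mathrm e,n}$ is only required to stay bounded away from one.
\end{theorem}
Section \ref{sec:disc} prepares the hypothesis testing bounds, and Section \ref{sec:proof} proves the theorem.

\subsection{Insights and examples}
The variable $T$ is the part of the next symbol that is conceded to the spoofer. The variable $U$ is the part that the receiver decodes, and the channel from $U$ to $X$ is noise added on purpose. Keeping $U$ unpredictable beyond $T$ uses up secret randomness at rate $I(U;V|T)$, and the receiver has to decode this randomness. A hidden message can serve as such randomness, while a public message cannot. This explains \eqref{eq:R2}, which remains a constraint when $R_\p=0$.

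If $|\cA|=1$, then $c_s$ is linear and $T=U=X$ is optimal. The conditions become $R_\p+R_\h\le I(X;Y)$ and $(1-s)E_0+sE_1\le c_s(P_X)$. These lines are the tangents of the convex exponent curve in \cite[Theorem 1]{WJ}, so we recover that region under both criteria.

\begin{example}\label{ex:bin}
Let $\cX=\cA=\{0,1\}$, with no cost constraint and $V=X$. Let $Y=X\oplus N_Y$. The genuine echo is $X\oplus N_Z$ and the forged echo is $A\oplus N_Z$. The noises are Bernoulli with parameters $p_Y,p_Z\in(0,\frac12)$. Put $C_Y=\log2-h(p_Y)$. We have $c_s(P)=0$ if $P$ is a point mass. For uniform $P$, a uniform $\pi$ is optimal by symmetry and concavity, so $c_s(P)$ equals
\[
c_s^\star=(1-s)\log2-\log\big(p_Z^s+(1-p_Z)^s\big)>0,\qquad 0<s<1.
\]
Suppose that we communicate at the capacity $C_Y$. Under the worst-case criterion, $I(T;Y)\ge C_Y$ forces $X$ to be a function of $T$. Hence no pair of positive exponents is achievable.

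Under the average criterion, take $X$ uniform and $U=X$, and let $T$ be $X$ erased with probability $C_Y/\log2$. Then $I(U;V|T)=C_Y=I(U;Y)$. Hence every positive pair with $(1-s)E_0+sE_1\le c_s^\star C_Y/\log2$ for some $s$ is achievable at capacity.
\end{example}

\begin{example}
Now let $X=(X',X'')$ consist of two bits. Each reaches the receiver through its own copy of the channel in Example \ref{ex:bin}, and the spoofer hears both without noise. The echoes are $X'\oplus N_Z$ and $A\oplus N_Z$. By symmetry and concavity, $c_s(P)\le c_s^\star$ for all $P$.

Suppose that $2C_Y\ge\log2$ and $R_\p=0$. The choice of uniform $X$, $U=X$ and $T=X''$ is admissible at the capacity $R_\h=2C_Y$, and attains $c_s^\star$. There is then no trade-off, although the spoofer hears better than the receiver. The code places its redundancy in $X''$ and sends it only after the data that it protects.
\end{example}

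\section{Channel Discrimination Against a Spoofer}\label{sec:disc}
The function $\mu_{x,\pi}(s)$ is concave in $\pi$, being the logarithm of a positive concave function. Its first two derivatives in $s$ are the mean and variance of $\log(P_1/P_0^\pi)$ under the tilted law proportional to $(P_0^\pi)^{1-s}P_1^s$. Hence it is convex in $s$, with second derivative at most $L^2$.

We first construct a score whose mean is at most one under every action, provided that the action is chosen without seeing the current symbol. The use of first-order optimality conditions against an adaptive adversary follows \cite{BHLP}.

\begin{lemma}\label{lem:score}
Fix $P\in\cP(\cX)$ and $s\in(0,1)$. Let $\pi$ attain the maximum in \eqref{eq:cs}, and put
\[
r(x,z)=\left(\frac{P_1(z|x)}{P_0^\pi(z|x)}\right)^se^{-\mu_{x,\pi}(s)}.
\]
Then
\begin{align}
\sum_{x,z}P(x)P_0(z|x,a)\,r(x,z)&\le1&&\text{for all }a,\label{eq:score0}\\
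\sum_zP_1(z|x)\,r(x,z)^{-(1-s)/s}&=e^{\mu_{x,\pi}(s)/s}&&\text{for all }x.\label{eq:score1}
\end{align}
\end{lemma}
\begin{proof}
Move $\pi$ towards the point mass at $a$. The derivative of $\sum_xP(x)\mu_{x,\pi}(s)$ in this direction is
\[
(1-s)\sum_{x,z}P(x)\big(P_0(z|x,a)-P_0^\pi(z|x)\big)r(x,z),
\]
and it is non-positive by optimality. Since $\sum_zP_0^\pi(z|x)r(x,z)=1$, this gives \eqref{eq:score0}. The left side of \eqref{eq:score1} equals $e^{(1-s)\mu_{x,\pi}(s)/s}\,e^{\mu_{x,\pi}(s)}$.
\end{proof}

For the converse we use a weighted form of the bound of Shannon, Gallager and Berlekamp \cite{SGB}.

\begin{lemma}\label{lem:SGB}
Fix $x^n$, mixed actions $\pi_1,\dots,\pi_n$ and real numbers $E_0,E_1$. Put
\[
\phi(s)=\sum_{i=1}^n\mu_{x_i,\pi_i}(s)+n(1-s)E_0+nsE_1.
\]
The errors of any test between $F_0=\prod_iP_0^{\pi_i}(\cdot|x_i)$ and $F_1=\prod_iP_1(\cdot|x_i)$ satisfy
\begin{equation}
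e^{nE_0}\varepsilon_0+e^{nE_1}\varepsilon_1\ge\exp\Big\{\min_{s\in[0,1]}\phi(s)-L\sqrt n\Big\}.
\end{equation}
\end{lemma}
\begin{proof}
Let $s$ be a minimizer, and let $\E_s$ denote expectation under the product law $F_s\propto F_0^{1-s}F_1^s$. Put $\Lambda=\log(F_1/F_0)+n(E_1-E_0)$. Then
\[
e^{nE_0}F_0=F_se^{\phi(s)-s\Lambda},\qquad e^{nE_1}F_1=F_se^{\phi(s)+(1-s)\Lambda}.
\]
Summing the smaller of these two terms over $z^n$ gives
\[
e^{nE_0}\varepsilon_0+e^{nE_1}\varepsilon_1\ge e^{\phi(s)}\,\E_s\exp\{-s\Lambda^+-(1-s)\Lambda^-\}.
\]
The mean $\E_s\Lambda=\phi'(s)$ is zero if $0<s<1$, non-negative if $s=0$, and non-positive if $s=1$. In each case $s\Lambda^++(1-s)\Lambda^-\le|\Lambda-\E_s\Lambda|$. The variance of $\Lambda$ is at most $nL^2$, so Jensen's inequality completes the proof.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}
\subsection{Achievability}\label{sec:ach}
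We first reduce case (b) to case (a). Applying the less noisy property conditionally on $T$ gives
\[
I(U;Y)-I(U;V|T)=I(T;Y)+I(U;Y|T)-I(U;V|T)\le I(T;Y).
\]
So the chain with $U$ replaced by $T$ is admissible for $(R_\p,0)$, whatever the overhearing channel. A spoofer that hears $X$ can simulate $V$. It therefore suffices to prove case (a).

The code uses block-Markov superposition with backward decoding \cite{WM}. We describe it for a general $P_{V|X}$, since it is used again in Section \ref{sec:NP}.

\emph{Parameters.} Fix an admissible chain and write $I=I(U;Y)$. If $I=0$, both rates are zero and we take $U=T$. Fix $\beta\in(0,1)$ and an integer $J\ge2$, and put
\[
m=\lfloor(1-\beta)n/J\rfloor,\qquad k=\lfloor(1-\beta)m\rfloor,\qquad N=(J-1)k.
\]
We send $J$ blocks of length $m$ and fill the remaining positions with a cheapest symbol. The sensor uses only the first $k$ positions of each of the blocks $1,\dots,J-1$. We call these $N$ positions \emph{tested}.

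For $1\le j<J$, the index $\ell_j$ consists of a piece of $W_\p$, a piece of $W_\h$ and a private dummy index. All these are independent and uniform. They range over sets of size $\lceil e^{m\rho}\rceil$, where $\rho$ is, respectively,
\[
(1-\beta)R_\p,\qquad(1-\beta)R_\h,\qquad(1-\beta)(I-R_\p-R_\h)+\beta I/2.
\]
The last number is non-negative by \eqref{eq:R1}. The indices $\ell_0$ and $\ell_J$ are fixed. The hidden piece and the dummy index form the \emph{secret part} of $\ell_j$. By \eqref{eq:R2}, its number of values $K$ satisfies
\begin{equation}\label{eq:K}
\log K\ge k\big(I(U;V|T)+\beta I/2\big).
\end{equation}

\emph{Encoding and decoding.} For each block $j$, independently draw sequences $t_j(\ell')\sim P_T^m$, one for each index $\ell'$. For each pair $(\ell',\ell)$, independently draw $u_j(\ell',\ell)\sim P_{U|T}^m(\cdot|t_j(\ell'))$. In block $j$, the encoder passes $u_j(\ell_{j-1},\ell_j)$ through the memoryless channel $P_{X|U}$ and sends the result. The variable $\Omega$ consists of the dummy indices and the sent sequence. For a position $i$ in block $j$, let $T_i$ be the corresponding entry of $t_j(\ell_{j-1})$. The sensor knows all $T_i$ and $X_i$.

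For $j=J,J-1,\dots,2$, the receiver uses $\ell_j$ and block $j$ to decode $\ell_{j-1}$. As $\ell'$ varies, the words $u_j(\ell',\ell_j)$ are independent with law $P_U^m$, and their rate tends to $(1-\beta/2)I$. By the random coding theorem for $P_{Y|U}$, the ensemble-average error tends to zero as $n\to\infty$. If $I=0$, there is nothing to decode.

Over the ensemble, the pairs $(T_i,X_i)$ within each block are i.i.d.\ with law $P_{TX}$. If $\min_xb(x)<B$, the padding and the law of large numbers show that the cost constraint holds with probability tending to one. Otherwise $P_X$ is supported on symbols of cost $B$, and the constraint always holds.

\emph{Unpredictability.} Let $V'$ be the output of any finite channel with input $X$ such that
\begin{equation}\label{eq:Vprime}
I(U;V'|T)\le I(U;V|T)+\beta I/2.
\end{equation}
For $j<J$, let $Q_j$ be the law of its $k$ outputs in the tested positions of block $j$, given the codebook, $\ell_{j-1}$ and $W_\p$. Let $\bar Q_j=\prod_iP_{V'|T}(\cdot|T_i)$, with the product over the same positions, and put $\Delta_j=D(Q_j\|\bar Q_j)$.

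We bound $\Delta_j$ by the usual soft-covering calculation (see, e.g., \cite{HK}). The law $Q_j$ is a uniform mixture of $K$ output laws. Given $t_j(\ell_{j-1})$, the selected word and its output, each of the other $K-1$ components has ensemble mean $\bar Q_j$. Jensen's inequality gives
\begin{equation}\label{eq:soft}
\E[\Delta_j]\le\E\log\big(1+e^{\imath}/K\big)\le\log2+\E[(\imath-\log K)^+]=O(\sqrt k).
\end{equation}
Here $\imath$ is a sum of $k$ i.i.d.\ copies of $\log\frac{P_{V'|U}(V'|U)}{P_{V'|T}(V'|T)}$. Its mean is at most $\log K$ by \eqref{eq:K} and \eqref{eq:Vprime}, and its variance is $O(k)$.

\emph{Expurgation.} Let $\cG$ be an event, determined by the codebook and $(W,\Omega)$, which implies the cost constraint and has ensemble probability tending to one. Choose codebooks for which the probability that decoding fails or $\cG$ fails is $\zeta_n\to0$. Keep the better half of the public messages, rounding up. For each of them, keep the better half of the hidden messages, and relabel. Each remaining message has failure probability at most $4\zeta_n$. Finally, let the encoder draw $\Omega$ conditionally on $\cG$.

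For large $n$, the final code meets the cost constraint and has $p_{\mathrm e,n}\le8\zeta_n$. For every remaining $w_\p$, every spoofer and every event $\mathcal F$,
\begin{equation}\label{eq:four}
\Prb_{\rm final}[\mathcal F\mid w_\p]\le4\,\Prb[\mathcal F\cap\cG\mid w_\p],
\end{equation}
where the right side refers to the chosen codebook before expurgation and conditioning. Letting $n\to\infty$, then $J\to\infty$, then $\beta\to0$, the rates tend to $(R_\p,R_\h)$ and $N/n$ tends to one.

\emph{The test.} Now let $V=V'=X$, and let $s$ satisfy \eqref{eq:E}. Write $C=\E[c_s(P_{X|T})]$. Let $\pi_t$ and $r_t$ be given by Lemma \ref{lem:score} for $P=P_{X|T=t}$. The sensor declares $\hat\theta=1$ if and only if
\[
\Pi:=\prod_{i\ \rm tested}r_{T_i}(X_i,Z_i)\ge e^{NE_0}.
\]
Let $\mathbf X_j$ be the tested inputs of block $j$. Take $\cG$ to be the event that the cost constraint holds and
\begin{equation}\label{eq:G}
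\sum_{i\ \rm tested}\mu_{X_i,\pi_{T_i}}(s)\le-N(C-s\beta),\qquad
\log\frac{Q_j(\mathbf X_j)}{\bar Q_j(\mathbf X_j)}\le k\beta\quad(1\le j<J).
\end{equation}
The first inequality holds with probability tending to one by the law of large numbers. So does the second, by \eqref{eq:soft} and Markov's inequality, since $\E_{Q_j}[(\log(Q_j/\bar Q_j))^+]\le\Delta_j+1$.

Under $\theta=1$, fix any $(W,\Omega)$ in $\cG$ and apply Markov's inequality to $\Pi^{-(1-s)/s}$. By \eqref{eq:score1}, \eqref{eq:G} and \eqref{eq:E},
\[
\varepsilon_{1,n}\le\exp\Big\{\frac Ns\big((1-s)E_0-C+s\beta\big)\Big\}\le e^{-N(E_1-\beta)}.
\]

Under $\theta=0$, fix $w_\p$ and a spoofer, and consider the code before expurgation. Let $\cH_j$ consist of the spoofer's randomness, the indices $\ell_0,\dots,\ell_{j-1}$, and all inputs and outputs before block $j$. The secret part of $\ell_j$ is independent of $\cH_j$, so $\mathbf X_j$ has conditional law $Q_j$. Given $\cH_j$, and numbering positions within the block, the $i$-th action is a function $a_i(x^{i-1})$. Hence
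\[
\E\left[\frac{\bar Q_j(\mathbf X_j)}{Q_j(\mathbf X_j)}\prod_{i=1}^kr_{T_i}(X_i,Z_i)\,\middle|\,\cH_j\right]
\le\sum_{x^k}\prod_{i=1}^k\Big(P_{X|T}(x_i|T_i)\sum_zP_0\big(z|x_i,a_i(x^{i-1})\big)r_{T_i}(x_i,z)\Big)\le1.
\]
The last step sums over $x_k,x_{k-1},\dots,x_1$ in this order, using \eqref{eq:score0} each time. Iterating over the blocks and using \eqref{eq:G} gives $\E[\Pi\,\mathbf 1_\cG]\le e^{N\beta}$. By Markov's inequality and \eqref{eq:four},
\[
\varepsilon_{0,n}\le4e^{-N(E_0-\beta)}.
\]
Taking $\beta$ small and $J$ large proves achievability.

\subsection{Converse}\label{sec:conv}
Here $P_{V|X}$ is arbitrary. For a given code, let $\Prb$ be the law of $\omega=(W,\Omega,V^n,Y^n)$. It depends on neither $\theta$ nor the spoofer. Let $\cD$ be the event of correct decoding.

A \emph{strategy} $\sigma$ is a family of maps $\sigma_i(w_\p,v^{i-1})\in\cP(\cA)$. Given $\omega$, the spoofer draws its actions independently from these laws. The strategies form a compact convex set. For a function $g$ on $\cX\times\cP(\cA)$, define
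\[
G(\sigma,\omega)=\frac1n\sum_{i=1}^ng\big(X_i,\sigma_i(W_\p,V^{i-1})\big),\qquad
g_*(P)=\min_\pi\sum_xP(x)g(x,\pi).
\]
The next lemma says that if every strategy does badly on some event of non-negligible probability, then a single-letter bound holds. The event may depend on the strategy.

\begin{lemma}\label{lem:core}
Let $g$ be continuous and convex in $\pi$. Let $\gamma>0$ and $g_0\in\mathbb R$, and suppose that
\begin{equation}\label{eq:hyp}
\Prb\big[\cD\cap\{G(\sigma,\omega)\ge g_0\}\big]\ge\gamma\qquad\text{for every strategy }\sigma.
\end{equation}
Then there is a chain $T-U-X-(Y,V)$, with the cardinality bounds of Theorem \ref{thm:main}, such that $\E[b(X)]\le B$, $\E[g_*(P_{X|T})]\ge g_0$, and
\[
\tfrac1n\log(M_\p M_\h)\le I(U;Y)+\xi_n,\qquad\tfrac1n\log M_\p\le I(U;Y)-I(U;V|T)+\xi_n.
\]
Here $\xi_n$ depends only on $n$, $\gamma$ and the alphabet sizes, and $\xi_n\to0$ for fixed $\gamma$.
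\end{lemma}
\begin{proof}
Consider the compact convex set of laws $\Q$ of $\omega$ with $\Q\le\Prb/\gamma$ and $\Q[\cD]=1$. For each $\sigma$, conditioning $\Prb$ on the event in \eqref{eq:hyp} gives such a law with $\E_\Q[G(\sigma,\omega)]\ge g_0$. This expectation is linear in $\Q$ and convex in $\sigma$. By the minimax theorem, one law $\Q$ works for all $\sigma$. Minimizing separately over each value $\sigma_i(w_\p,v^{i-1})$, we get
\begin{equation}\label{eq:post}
\frac1n\sum_{i=1}^n\E_\Q\big[g_*(\Q_{X_i|T_i})\big]\ge g_0,\qquad\text{where }T_i=(W_\p,V^{i-1}).
\end{equation}

Compute all information quantities under $\Q$, and put $U_i=(W,V^{i-1},Y_{>i})$. The Csisz\'ar sum identity \cite{CK}, which holds for any joint law, states that
\[
\Xi:=\sum_iI(V^{i-1};Y_i|W,Y_{>i})=\sum_iI(Y_{>i};V_i|W,V^{i-1}).
\]
Under $\Q$ the message is a function of $Y^n$. By the chain rule,
\begin{align*}
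\sum_iI(U_i;Y_i)&\ge I(W;Y^n)+\Xi=H(W)+\Xi,\\
\sum_iI(U_i;V_i|T_i)&=I(W_\h;V^n|W_\p)+\Xi\le H(W_\h|W_\p)+\Xi.
\end{align*}
Put $\tau=\log(1/\gamma)$. The bound $\Q\le\Prb/\gamma$ gives $H(W)\ge\log(M_\p M_\h)-\tau$ and $H(W_\p)\ge\log M_\p-\tau$. Let $S$ be an independent uniform time index, and set $T=(S,T_S)$, $U=(S,U_S)$ and $X=X_S$. Then
\begin{equation}\label{eq:rates}
\tfrac1n\log(M_\p M_\h)\le I(U;Y_S)+\tfrac\tau n,\qquad
\tfrac1n\log M_\p\le I(U;Y_S)-I(U;V_S|T)+\tfrac\tau n.
\end{equation}
Moreover, $T$ is a function of $U$, we have $\E[b(X)]\le B$, and \eqref{eq:post} reads $\E[g_*(P_{X|T})]\ge g_0$. Appendix \ref{app} replaces $Y_S$ and $V_S$ by true channel outputs and bounds the cardinalities.
\end{proof}

Now take codes with $\Prb[\cD]\ge\kappa>0$, rates at least $R_\p-o(1)$ and $R_\h-o(1)$, and $\varepsilon_{\theta,n}\le e^{-nE_\theta+o(n)}$. Define
\[
g_s(x,\pi)=-\mu_{x,\pi}(s)-(1-s)E_0-sE_1,
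\]
and let $G_s$ be the corresponding average. It is concave in $s$ and convex in $\sigma$. Fix $\delta>0$.

Given $\omega$, the sensor tests between two product laws. By Lemma \ref{lem:SGB}, its conditional errors satisfy
\[
e^{nE_0}\varepsilon_0(\omega)+e^{nE_1}\varepsilon_1(\omega)\ge\exp\{-n\max_sG_s(\sigma,\omega)-L\sqrt n\}.
\]
The left side has mean at most $e^{o(n)}$. Hence, uniformly in $\sigma$,
\begin{equation}\label{eq:rare}
\Prb\big[\max_sG_s(\sigma,\omega)<-\delta\big]\le e^{-n\delta+o(n)}.
\end{equation}

The maximizing $s$ depends on $\sigma$ and $\omega$, whereas Lemma \ref{lem:core} needs a single $s$. Choose $s_1,\dots,s_F$ so that every $g_s$ is uniformly within $\delta$ of some $g_{s_j}$, and put $\gamma=\kappa/(2F)$. We claim that for every large $n$ there is a $j$ such that \eqref{eq:hyp} holds with $g=g_{s_j}$ and $g_0=-3\delta$.

Suppose not. Then for each $j$ some strategy $\sigma^j$ violates \eqref{eq:hyp}. By the union bound, with probability at least $\kappa/2$,
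\begin{equation}\label{eq:all}
G_{s_j}(\sigma^j,\omega)<-3\delta\qquad\text{for all }j.
\end{equation}
For a probability vector $\nu$ on $\{1,\dots,F\}$, let $\sigma^\nu=\sum_j\nu_j\sigma^j$. For each $\omega$ satisfying \eqref{eq:all}, the minimax theorem gives
\[
\min_\nu\max_sG_s(\sigma^\nu,\omega)=\max_s\min_\nu G_s(\sigma^\nu,\omega)<-2\delta.
\]
We have $\|\sigma_i^\nu-\sigma_i^{\nu'}\|_1\le\|\nu-\nu'\|_1$, and $g_s(x,\pi)$ is uniformly continuous in $(s,\pi)$. So there is a finite set of vectors $\nu$, independent of $n$, such that each $\omega$ satisfying \eqref{eq:all} has $\max_sG_s(\sigma^\nu,\omega)<-\delta$ for some $\nu$ in the set. By \eqref{eq:rare}, this has probability tending to zero, a contradiction. The claim follows.

Lemma \ref{lem:core} now gives a parameter $s$ and a chain that meet the cost constraint, satisfy \eqref{eq:R1} and \eqref{eq:R2} up to $o(1)$, and satisfy \eqref{eq:E} up to $3\delta$. The alphabets are bounded, so we can pass to convergent subsequences, first as $n\to\infty$ and then as $\delta\to0$. The limiting chain is admissible and satisfies \eqref{eq:E}. Since $c_0=c_1=0$ and $E_0,E_1>0$, the limiting $s$ lies in $(0,1)$. This proves Theorem \ref{thm:main}.\qed

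\section{Minimax and Neyman--Pearson Criteria}\label{sec:NP}
\subsection{Minimax criterion}
Set $E_0=E_1=E>0$ in Theorem \ref{thm:main}. Under (a) or (b), the exponent $E$ is achievable for $\max\{\varepsilon_{0,n},\varepsilon_{1,n}\}$ at rates $(R_\p,R_\h)$ if and only if some admissible chain satisfies
\[
E\le\max_{s\in[0,1]}\E[c_s(P_{X|T})].
\]
The right side replaces the conditional Chernoff information in \cite[Theorem 2]{WJ}.

\subsection{Neyman--Pearson criteria}
We now hold one error below a level $\alpha\in(0,1)$ and ask for the exponent $E$ of the other. The rest of Definition \ref{def:ach} is unchanged. Define
\[
d_1(P)=\min_\pi D(P_0^\pi\|P_1|P),\qquad d_0(P)=\min_\pi D(P_1\|P_0^\pi|P).
\]
The first result needs no relation between the spoofer's channel and the receiver's.

\begin{theorem}\label{thm:NP}
Let $P_{V|X}$ be arbitrary and $\alpha\in(0,1)$. Subject to $\varepsilon_{0,n}\le\alpha$, an exponent $E\ge0$ of $\varepsilon_{1,n}$ is achievable at rates $(R_\p,R_\h)$ if and only if $E\le\E[d_1(P_{X|T})]$ for some admissible chain.
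\end{theorem}
\begin{proof}
\emph{Converse.} Take $g(x,\pi)=D(P_0^\pi(\cdot|x)\|P_1(\cdot|x))$, which is convex in $\pi$ and has $g_*=d_1$. Fix $\delta>0$ and a strategy $\sigma$. Given $\omega$ and $\theta=0$, the log-likelihood ratio of the forged law to the genuine law has mean $nG(\sigma,\omega)$ and variance at most $nL^2$. Split according to whether it exceeds $n(E-\delta/2)$. If $G(\sigma,\omega)<E-\delta$, this gives
\[
\Prb[\hat\theta=0\mid\theta=0,\omega]\le\frac{4L^2}{n\delta^2}+e^{n(E-\delta/2)}\varepsilon_1(\omega).
\]
Averaging over $\omega$ yields $1-\alpha\le\Prb[G(\sigma,\omega)\ge E-\delta]+o(1)$, uniformly in $\sigma$. Since $\Prb[\cD]\to1$, Lemma \ref{lem:core} applies for large $n$ with $\gamma=(1-\alpha)/2$ and $g_0=E-\delta$. We pass to the limit as in Section \ref{sec:conv}.

\emph{Achievability.} Use the code of Section \ref{sec:ach} with $V'=(V,\tilde X)$. Here $\tilde X$ equals $X$ with probability $\eta$ and is an erasure otherwise, the erasures being independent of all other variables. This extra output serves only in the analysis. Since $I(U;V'|T)\le I(U;V|T)+\eta\log|\cX|$, condition \eqref{eq:Vprime} holds for some $\eta>0$. (If $I=0$, then $U=T$ and both sides of \eqref{eq:Vprime} vanish.) The output laws induced by any input laws $P,P'$ satisfy
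\begin{equation}\label{eq:inv}
\|PP_{V'|X}-P'P_{V'|X}\|_1\ge\eta\|P-P'\|_1.
\end{equation}

Let $\pi_t$ attain $d_1(P_{X|T=t})$, and put $\lambda_t(x,z)=\log\big(P_0^{\pi_t}(z|x)/P_1(z|x)\big)$. Differentiating towards a point mass, as in Lemma \ref{lem:score}, gives
\begin{equation}\label{eq:KKT}
\sum_{x,z}P_{X|T}(x|t)P_0(z|x,a)\lambda_t(x,z)\ge d_1(P_{X|T=t})\qquad\text{for all }a.
\end{equation}
Write $D_1=\E[d_1(P_{X|T})]$, and let $\Lambda_j$ be the sum of $\lambda_{T_i}(X_i,Z_i)$ over the tested positions of block $j$. The sensor declares $\hat\theta=0$ if and only if $\sum_{j<J}\Lambda_j\ge N(D_1-3\beta)$. Given $(W,\Omega)$ and $\theta=1$, the exponential of this sum has mean one. Hence $\varepsilon_{1,n}\le e^{-N(D_1-3\beta)}$.

Take $\cG$ to be the event that the cost constraint holds and
\[
\sum_{i\ \rm tested}d_1(P_{X|T=T_i})\ge N(D_1-\beta),\qquad\Delta_j\le\frac k2\Big(\frac{\beta\eta}L\Big)^2\quad(1\le j<J).
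\]
Its probability tends to one by the law of large numbers and \eqref{eq:soft}.

Under $\theta=0$, fix $w_\p$ and a spoofer, and consider the code before expurgation. For a tested position $i$ in block $j$, let $\hat P_i$ be the law of $X_i$ given $\cH_j$ and the earlier outputs $V'$ in that block. These variables determine $A_i$. The chain rule for divergence gives
\[
\Delta_j=\sum_i\E\big[D(\hat P_iP_{V'|X}\,\|\,P_{V'|T=T_i})\,\big|\,\cH_j\big].
\]
By \eqref{eq:inv}, Pinsker's inequality and the Cauchy--Schwarz inequality,
\[
\sum_i\E\big[\|\hat P_i-P_{X|T=T_i}\|_1\,\big|\,\cH_j\big]\le\eta^{-1}\sqrt{2k\Delta_j}.
\]
Combining this with \eqref{eq:KKT} and $|\lambda_t|\le L$, we obtain
\[
\E[\Lambda_j|\cH_j]\ge\sum_id_1(P_{X|T=T_i})-L\eta^{-1}\sqrt{2k\Delta_j}.
\]
Thus $\sum_j\E[\Lambda_j|\cH_j]\ge N(D_1-2\beta)$ on $\cG$. The variables $\Lambda_j-\E[\Lambda_j|\cH_j]$ are martingale differences, each with variance at most $k^2L^2$. Chebyshev's inequality and \eqref{eq:four} give
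\[
\varepsilon_{0,n}\le\frac{4L^2}{\beta^2(J-1)}.
\]
Choose $\beta$ small, and then $J$ large enough that this bound is at most $\alpha$.
\end{proof}

\begin{example}
Return to Example \ref{ex:bin} with $R_\h=0$, but let the spoofer overhear through a binary symmetric channel with crossover probability $p_V\in[p_Y,\frac12]$. Then $I(X;V|U)\le I(X;Y|U)$, so
\[
I(U;Y)-I(U;V|T)\le I(X;Y)-I(X;V|T),
\]
with equality for $U=(T,X)$. Symmetrizing $T$ makes $X$ uniform without changing $I(X;V|T)$ or $\E[d_1(P_{X|T})]$. The minimum in $d_1$ is attained at a normalized geometric mean of the two genuine output laws. Hence the achievable pairs $(R_\p,E)$ are those dominated by a convex combination of the points
\[
\Big(C_Y-h(a*p_V)+h(p_V),\ \ -\log\big(p_Z^{1-a}(1-p_Z)^a+p_Z^a(1-p_Z)^{1-a}\big)\Big),\qquad0\le a\le\tfrac12.
\]
The exponent is largest only at $a=\frac12$. So the best sensing performance is retained exactly up to the rate $h(p_V)-h(p_Y)$. This is the secrecy capacity of the two channels, although the spoofer knows the message.
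\end{example}

\begin{theorem}\label{thm:rev}
Assume (a) or (b) of Theorem \ref{thm:main}, and let $\alpha\in(0,1)$. Subject to $\varepsilon_{1,n}\le\alpha$, an exponent $E\ge0$ of $\varepsilon_{0,n}$ is achievable at rates $(R_\p,R_\h)$ if and only if $E\le\E[d_0(P_{X|T})]$ for some admissible chain.
\end{theorem}
\begin{proof}
The converse is that of Theorem \ref{thm:NP} with the hypotheses exchanged. It uses $g(x,\pi)=D(P_1(\cdot|x)\|P_0^\pi(\cdot|x))$, which is again convex in $\pi$.

For achievability, Taylor's formula at $s=1$ gives $c_s(P)\ge(1-s)d_0(P)-(1-s)^2L^2/2$. If $0<E<\E[d_0(P_{X|T})]$, then \eqref{eq:E} holds with $E_0=E$, some $s$ close to one and some $E_1>0$. Theorem \ref{thm:main} then applies, and the upper endpoint follows because the achievable set is closed. For $E=0$, use an ordinary channel code and always declare $\hat\theta=1$.
\end{proof}

\begin{example}
Suppose that the spoofer feeds its own symbols to the genuine channel, so that $\cA=\cX$ and $P_0(z|x,a)=P_1(z|a)$. Then $d_0(P)$ is the mutual information across $P_1$. In case (b), Theorem \ref{thm:rev} gives the region
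\[
R_\p\le I(T;Y),\qquad E\le I(X;Z|T),
\]
where $Z$ is the genuine echo. This is the formula for the capacity region of a degraded broadcast channel, with the exponent in place of the second rate. Here it holds with no ordering between $Y$ and $Z$.

Consider the channels of Example \ref{ex:bin}. If $p_Z<p_Y$, the standard evaluation \cite[Section 5.4]{EGK} gives the boundary
\[
R_\p=\log2-h(a*p_Y),\qquad E=h(a*p_Z)-h(p_Z),\qquad0\le a\le\tfrac12.
\]
It corresponds to flipping each code symbol at random with probability $a$.

If $p_Z\ge p_Y$, write $p_Z=p_Y*\rho$ and $C_Z=\log2-h(p_Z)$. The function $u\mapsto h(h^{-1}(u)*\rho)$ is convex \cite{WZ}. Bounding it by its chord on $[h(p_Y),\log2]$ gives $I(X;Z|T)/C_Z\le I(X;Y|T)/C_Y$. The region is therefore the triangle $R_\p/C_Y+E/C_Z\le1$, attained when $T$ is an erased version of a uniform $X$. Thus separate random challenge symbols are optimal when the echo is at least as noisy as the data channel.
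\end{example}

\section{Concluding Remarks}\label{sec:end}
Against a predicting spoofer, the distribution of the spoofer's posteriors takes over the role that the codeword type plays in \cite{WJ}. Conditions \eqref{eq:R1} and \eqref{eq:R2} express what reliable communication requires of this distribution.

For overhearing channels outside (a) and (b), Theorem \ref{thm:main} gives only an outer bound, and this bound can be loose. To see this, modify Example \ref{ex:bin} so that $Y=X$ and $V$ is constant, and take $R_\p=\log2$ and $R_\h=0$. The chain with constant $T$ and uniform $U=X$ is admissible and allows positive exponents in \eqref{eq:E}. However, in a code as in Definition \ref{def:ach}, some message has a decoding set of size at most $e^{n\epsilon}$. Its most likely input sequence then has probability at least $(1-\epsilon)e^{-n\epsilon}$. A spoofer that plays this sequence forces $\varepsilon_{0,n}+\varepsilon_{1,n}\ge(1-\epsilon)e^{-n\epsilon}$, so no positive pair is achievable.

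A weak spoofer can thus gain from exponentially rare lucky guesses, which play no role in Theorem \ref{thm:NP}. Finding the two-exponent region for such spoofers remains open, as does the case of a delay longer than one symbol.

\appendix
\section{Completion of the Proof of Lemma \ref{lem:core}}\label{app}
\emph{Restoring the channels.} The bound $\Q\le\Prb/\gamma$ implies $D(\Q\|\Prb)\le\tau$. Under $\Prb$, the law of $V_i$ given $(W,\Omega,Y^n,V^{i-1})$ is $P_{V|X}(\cdot|X_i)$. By the chain rule,
\[
\sum_{i=1}^n\E_\Q\Big[D\big(\Q_{V_i|W,\Omega,Y^n,V^{i-1}}\,\big\|\,P_{V|X}(\cdot|X_i)\big)\Big]\le\tau.
\]
The pair $(U_i,X_i)$ is a function of the conditioning variables. Convexity of the divergence therefore gives
\[
\E_\Q\big[D(\Q_{V_S|U,X}\|P_{V|X}(\cdot|X))\big]\le\tau/n.
\]
Conditioning $Y_i$ on $(W,\Omega,V^n,Y_{>i})$, with the chain rule in reverse order, gives the same bound for $Y_S$ and $P_{Y|X}$.

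Keep the law of $(T,U,X)$, and generate $Y$ and $V$ from $X$ through the true channels. By Pinsker's inequality and convexity, the conditional laws of $V_S$ and $V$ given $U$ have mean $\ell_1$ distance at most $\sqrt{2\tau/n}$. The same holds given $T$, and for $Y_S$ and $Y$ given $U$ or unconditionally.

Let $\varpi$ be a concave non-decreasing modulus of continuity for entropy on the two output simplices. By Jensen's inequality, each of $H(Y)$, $H(Y|U)$, $H(V|T)$ and $H(V|U)$ differs from its counterpart in \eqref{eq:rates} by at most $\varpi(\sqrt{2\tau/n})$. The rate inequalities of the lemma follow with
\[
\xi_n=\tau/n+4\varpi\big(\sqrt{2\tau/n}\big).
\]

\emph{Cardinalities.} Recall that $T$ is a function of $U$. To each $t$, attach the vector formed by $|\cX|-1$ entries of $P_{X|T=t}$ and the three numbers
\[
H(Y|U,T=t),\qquad I(U;V|T=t),\qquad g_*(P_{X|T=t}).
\]
By Carath\'eodory's theorem, we can change $P_T$ to a law with at most $|\cX|+3$ atoms and preserve the mean of this vector. Next, for each remaining $t$, we change $P_{U|T=t}$ to a law with at most $|\cX|+2$ atoms that preserves $P_{X|T=t}$, $H(Y|U,T=t)$ and $H(V|U,T=t)$. All quantities in the lemma are unchanged, and $T$ remains a function of $U$.\qed

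\end{document}
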